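# Dimension-free reconstruction of a multinormal sample from truncated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $v$-variate normal distribution with unknown mean and covariance, observed only inside a Borel region $\mathcal D$. We assume that membership in $\mathcal D$ can be tested and that a lower bound $\alpha_0\le 1/2$ on its probability is known. We present a fixed point iteration that acts directly on the observations and returns $N$ points whose joint law is within total variation distance $\varepsilon$ of an *untruncated* sample. Once $N$ exceeds a polynomial in $1/\alpha_0$ and $\log(1/\varepsilon)$, it reads $O(\alpha_0^{-5}\log(1/\alpha_0)\log(N/\varepsilon))$ observations per returned point, whatever the dimension and the shape of $\mathcal D$. If $\alpha_0$ is accurate up to a constant factor, the expected number has exponent 4 in place of 5, which is optimal in the worst case over regions. At fixed $\alpha_0$, statistical procedures for normal samples therefore carry over to truncated data with a logarithmic overhead. In particular, the probability of $\mathcal D$ can be estimated from a number of observations independent of $v$. The proof rests on a dimension-free stability theorem of Kac–Bernstein type.

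## 1 Introduction

In 1963 Tallis [1] showed that conditioning $X\sim\mathcal N_v(0,\Sigma)$ on one of its own concentration ellipsoids only rescales the covariance matrix:

$$
\operatorname{cov}\big(X\mid X^{\rm T}\Sigma^{-1}X\le\rho\big)=\frac{F_{v+2}(\rho)}{F_v(\rho)}\,\Sigma , \tag{1.1}
$$

where $F_v$ is the $\chi^2_v$ distribution function. Palombi, Toti and Filippini [2] treated the Euclidean ball, for which no such formula is available, and recovered $\Sigma$ from the truncated covariance by a fixed point iteration. They reported two obstacles. In their simulations the iteration slows down as $v$ grows, and with sample moments the equations may have no solution. They also posed the reconstruction problem for a general region $\mathcal D$.

Daskalakis, Gouleakis, Tzamos and Zampetakis [3] later showed that the mean and covariance can be learnt in polynomial time from $\tilde O(v^2)$ observations, for any region of constant probability given by a membership test. Problems that need fewer observations have been treated one at a time, for instance sparse graphical models [4] and mean testing [5]. Another line of work deals with unknown regions of restricted shape [6, 7, 8], which we do not consider.

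Here we ask whether the truncation can be removed from the *sample itself*. This would solve all such problems for a known region together, since the methods of classical multivariate analysis would apply to the result. Fitting a normal law and simulating from it is too expensive, because learning the law takes order $v^2$ observations even without truncation.

We show that the sample can be reconstructed without estimating any parameter, and that the number of observations needed does not depend on $v$. The region may be any Borel set with a membership test and a known lower bound $\alpha_0$ on its probability. The cost is polynomial in $1/\alpha_0$ and nearly linear in the number of points returned. To our knowledge, no bound independent of $v$ was available in this setting even for estimating the probability of $\mathcal D$.

The iteration mixes a cloud of points by a random rotation and exchanges those that land in $\mathcal D$ for new observations. It resembles the EM algorithm for truncated data [9], with the maximization step replaced by the rotations used in conditional tests [10]. It can also be seen as a Kac system coupled to a thermostat [11] that acts only inside $\mathcal D$. The aim of correcting samples without learning their law was formulated in [12]. Our use of the entropy chain rule follows information-theoretic proofs of de Finetti's theorem [13], and the use of polynomial anti-concentration for truncated data comes from [3].

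Sect. 2 gives two examples. Sect. 3 defines the iteration and states the theorem. Sect. 4 establishes three dimension-free properties of the normal law, one of which is proved in Appendix A. We prove convergence in sect. 5 and study the cost in sect. 6. Statistical consequences follow in sect. 7 and conclusions in sect. 8.

## 2 Motivating examples

### 2.1 The number of lost units

Suppose that a survey records a unit only when its vector of $v$ measurements passes a known acceptance rule, and keeps no count of the rejections. To estimate the size of the population, one needs the acceptance probability. This is a single number, but it depends on $v(v+3)/2$ unknown parameters. Given an untruncated sample, it would be enough to count the points that pass the rule.

### 2.2 Principal components of trimmed data

As explained in [2], discarding the compositions far from the centre of a logistic-normal population amounts to a spherical truncation. Without truncation, $\Sigma$ can be estimated in operator norm from a number of observations proportional to its effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$, which may be far smaller than $v$. With so few observations the sample covariance is singular, so it is not the truncated covariance of any nondegenerate normal law. Moment inversion is then unavailable, whereas a reconstructed sample can be used as it stands.

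## 3 Definitions and set-up

Let $\gamma=\mathcal N_v(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown. We use the same symbol for a law and its density. Let $\mathcal D\subset\mathbb R^v$ be a Borel set, and put

$$
\alpha=\gamma(\mathcal D),\qquad 0<\alpha_0\le\min\{\alpha,1/2\},\qquad \kappa=\alpha_0^{-5}\log(1/\alpha_0).
$$

An *observation* is an independent draw from $\gamma$ conditioned on $\mathcal D$. We are given $\alpha_0$, a supply of observations and a membership test for $\mathcal D$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Let $\mathcal O_n$ be the group of orthogonal $n\times n$ matrices that fix $\mathbf 1=(1,\dots,1)$. It acts on configurations of $n$ points of $\mathbb R^v$ by $x_i\mapsto\sum_jO_{ij}x_j$. This action includes the permutations, commutes with affine maps of $\mathbb R^v$, and preserves $g^{\otimes n}$ for every normal law $g$.

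### 3.1 The fixed point iteration

Fix integers $N\ge T\ge1$ and let $r=\lfloor N/T\rfloor$. Start from $N+rT$ observations and perform $T$ rounds. A round that begins with $m+r$ points has four steps.

1. **Rotation.** Apply a Haar-distributed element of $\mathcal O_{m+r}$.
2. **Discard.** Delete the last $r$ points.
3. **Exchange.** Let $J$ be the number of remaining points that lie in $\mathcal D$. Replace each of them by a new observation.
4. **Refill.** Let $j_0=\lfloor\alpha_0m/2\rfloor$. If $J<j_0$, choose $j_0-J$ of the points outside $\mathcal D$ uniformly at random and replace them by new observations.

The output consists of the $N$ points left at the end. Steps 1–3 map an untruncated sample to an untruncated sample, which is the fixed point we seek. Step 4 is rarely active at the fixed point. It prevents the cloud from losing contact with $\mathcal D$.

We write $\mathrm{KL}$ for relative entropy.

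**Theorem 3.1 (Sample reconstruction).** *There is an absolute constant $C_*$ with the following property. Let $v,\gamma,\mathcal D,\alpha_0$ be as above, let $0<\varepsilon\le1/2$, and suppose that*

$$
T\ge C_*\,\kappa\log(N/\varepsilon),\qquad N\ge C_*\,T^2\log(1/\alpha_0)\log(N/\varepsilon). \tag{3.1}
$$

*i) The law $\nu$ of the output satisfies $\mathrm{KL}(\nu\|\gamma^{\otimes N})\le\varepsilon^2$. In particular, its total variation distance from $\gamma^{\otimes N}$ is at most $\varepsilon$.*

*ii) The iteration uses at most $2N(T+1)$ observations and $2NT$ membership tests. The expected number of observations is at most $C\alpha NT$.*

With the smallest admissible $T$, the second condition in (3.1) holds for all

$$
N\ge N_0\equiv C\alpha_0^{-10}\log^6\frac1{\alpha_0\varepsilon}. \tag{3.2}
$$

A smaller sample is obtained by deleting points.

### 3.2 Quoted results

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. We use $h^2\le\mathrm{KL}$, the data processing inequalities for $h$ and $\mathrm{KL}$, and the convexity and chain rule of $\mathrm{KL}$. We also need four published facts.

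* **(F1)** [14, Theorem 8]. If $g$ is normal and $Q\ne0$ is a polynomial of degree at most 2, then $g(|Q|\le\delta\|Q\|_{L^2(g)})\le C\sqrt\delta$ for all $\delta>0$.
* **(F2)** [15, Theorem 1]. Let $Y_1,\dots,Y_k$ be jointly normal, each standard in $\mathbb R^v$, with joint covariance matrix of norm at most $b$. Then $\mathbb P(Y_1,\dots,Y_k\in B)\le\mathbb P(Y_1\in B)^{k/b}$ for every Borel set $B$.
* **(F3)** [16, Theorems 3.4.6 and 4.6.1]. For $n\ge3$ and $k\le n$, the Gram matrix of $k$ independent uniform unit vectors of $\mathbb R^{n-1}$ has norm at most $C$ with probability at least $1-\frac12e^{-n}$.
* **(F4)** [17, Theorems 1 and 4]. A binomial or hypergeometric variable $Z$ satisfies $\mathbb P(Z\le\frac12\mathbb EZ)\le e^{-\mathbb EZ/8}$.

## 4 Stability properties of the multinormal distribution

### 4.1 Reflection of three points

Let $G\in\mathcal O_3$ reflect three points through their barycentre $\bar x$, that is, $x_i\mapsto2\bar x-x_i$. For a probability density $p$ on $\mathbb R^v$, define

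$$
\eta(p)=h\big(p^{\otimes3},\,p^{\otimes3}\circ G\big).
$$

Characterizations of normality by invariances of this kind go back to Kac [18] and Bernstein. Quantitative versions are studied in [19] and, for quantum states, in [20]. We need a linear bound with a constant independent of $v$.

**Proposition 4.1 (Dimension-free stability).** *For every probability density $p$ on $\mathbb R^v$ there is a normal density $g$ with $h(p,g)\le60\,\eta(p)$.*

*Proof.* Let $a=a(p)=\sup_g\int\sqrt{pg}>0$, the supremum being over normal densities, and let $b=b(p)=\sqrt{1-a^2}$.

The supremum is attained. Indeed, suppose that the mean, the covariance or the inverse covariance of a sequence $g_n$ is unbounded. Along a subsequence, either the mass of $g_n$ leaves every ball or it concentrates on slabs of vanishing width. In both cases Cauchy–Schwarz shows that the integral of $\sqrt{g_n}$ over any ball tends to zero. Thus $\sqrt{g_n}\to0$ weakly in $L^2$, and the sequence is not maximizing.

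Both $a$ and $\eta$ are affine invariants, so we may take the maximizer $g$ to be standard. Put $\phi=\sqrt{p/g}$, a unit vector of $L^2(g)$. If $q$ is a centred polynomial of degree at most 2, the density proportional to $e^{tq}g$ is normal for small $|t|$. Differentiating its affinity with $p$ at $t=0$ gives $\langle\phi,q\rangle=0$. Therefore

$$
\phi=a+b\chi,\qquad \|\chi\|=1,
$$

where the Hermite expansion $\chi=\sum_k\chi_k$ contains only degrees $k\ge3$.

Let $\Phi=\phi^{\otimes3}$, so that $\eta(p)=\|\Phi-\Phi\circ G\|$ in $L^2(g^{\otimes3})$. Expanding the product,

$$
\Phi=a^3+a^2b\sum_{i=1}^3\chi(x_i)+\Phi',\qquad\|\Phi'\|^2=3a^2b^4+b^6\le3b^4 .
$$

The first reflected point is $y=-\frac13x_1+\frac23x_2+\frac23x_3$. By Mehler's formula,

$$
\sum_{i=1}^3\langle\chi(x_i),\chi(y)\rangle=\sum_{k\ge3}\Big[\big(-\tfrac13\big)^k+2\big(\tfrac23\big)^k\Big]\|\chi_k\|^2\le\tfrac59 .
$$

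Testing $\Phi-\Phi\circ G$ against $\chi(x_1)$ gives

$$
\eta(p)\ge a^2b-\langle\Phi,\chi(y)\rangle\ge\tfrac49(1-b^2)b-\sqrt3\,b^2 .
$$

Hence, for every density $p$,

$$
b(p)\le\tfrac18\quad\Longrightarrow\quad b(p)\le5\,\eta(p). \tag{4.1}
$$

We remove the smallness assumption by continuity. Let $p_s$ be the density of $sX+\sqrt{1-s^2}\,Z$ for $0\le s\le1$, where $X\sim p$ and $Z$ is an independent standard normal vector. The path $s\mapsto p_s$ is continuous in $L^1$, and $a(\cdot)$ is Lipschitz for $h$. So $b(p_s)$ is continuous, with $b(p_0)=0$.

Applying this noise independently to three points commutes with $G$. By data processing, $\eta(p_s)\le\eta(p)$. If $\eta(p)<1/40$, then (4.1) shows that $b(p_s)$ never equals $1/8$. Consequently $b(p)<1/8$, and $b(p)\le5\eta(p)$. If $\eta(p)\ge1/40$, then $b(p)\le1\le40\eta(p)$. In either case the claim follows from $h(p,g)^2=2(1-a)\le2b^2$. ∎

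### 4.2 Agreement inside the region

A normal density that is nearly proportional to $\gamma$ on $\mathcal D$, and gives $\mathcal D$ substantial mass, is close to $\gamma$. To extend this to nearly normal densities, we use a capped relative entropy.

Fix $L\ge2$ and let $\psi(u)=u\log u-u+1$. Let $\psi_L$ equal $\psi$ on $[0,e^L]$ and its tangent line $Lu-e^L+1$ beyond. For a density $p$ and a positive integrable function $q$, put

$$
I_A(p,q)=\int_A\psi_L(p/q)\,q,\qquad I=I_{\mathbb R^v},\qquad w(y)=\min\{y^2,|y|,L\}.
$$

Directly from the definitions,

$$
I(p,\gamma)\le\mathrm{KL}(p\|\gamma)\le I(p,\gamma)+\int p\,\big(\log(p/\gamma)-L\big)_+ , \tag{4.2}
$$

$$
e^{-y}\psi_L(e^y)\ge w(y)/3\qquad(y\in\mathbb R). \tag{4.3}
$$

For (4.3), note that the left side is $y-1+e^{-y}$ when $y\le L$ and is at least $L-1$ otherwise.

The function $\Psi(y)=\psi_L(y^2)$ is nonnegative on $\mathbb R$. Its derivative is locally absolutely continuous, with $\Psi''\le2L+4\le4L$. Hence $\Psi'^2\le8L\Psi$, so $\sqrt\Psi$ is $\sqrt{2L}$-Lipschitz. It follows that, for any densities $p,p'$,

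$$
I_A(p,q)\le2I_A(p',q)+4L\,h(p,p')^2,\qquad I(p,\gamma)\le2L\,h(p,\gamma)^2\le4L. \tag{4.4}
$$

Given $p$, write $x=p(\mathcal D)$ and $\lambda=x/\alpha$, and define

$$
d(p)=\int_{\mathcal D}p\log\frac p{\lambda\gamma},\qquad \mathcal E(p)=d(p)+L\,\eta(p)^2, \tag{4.5}
$$

with $d(p)=0$ if $x=0$. Applied to a single point, the exchange step replaces $p$ by $\lambda\gamma$ on $\mathcal D$. It therefore lowers $\mathrm{KL}(p\|\gamma)$ by exactly $d(p)$.

**Proposition 4.2 (Rigidity).** *Every probability density $p$ satisfies*

$$
i)\quad x^5\,I(p,\gamma)\le C\log(2/\alpha)\,\mathcal E(p),\qquad\qquad ii)\quad x\le2\alpha+C\alpha^{-4}\mathcal E(p).
$$

*Proof.* Assume $x>0$ and take $g$ from Proposition 4.1. If $h(p,g)^2>x/4$, then $\mathcal E(p)\ge cLx$. This gives *ii)*, and also *i)* because $I(p,\gamma)\le4L$.

Otherwise $\sqrt{g(\mathcal D)}\ge\sqrt x-h(p,g)\ge\sqrt x/2$. Consider the polynomial $Q=\log(g/(\lambda\gamma))$, of degree at most 2, and let $s=\|Q\|_{L^2(g)}$. By (F1), $|Q|\ge cx^2s$ on a subset of $\mathcal D$ of $g$-measure at least $x/8$. Since $w(ts)\ge t^2w(s)$ for $0\le t\le1$, (4.3) gives $I_{\mathcal D}(g,\lambda\gamma)\ge cx^5w(s)$.

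The functions $p$ and $\lambda\gamma$ have the same integral over $\mathcal D$, so $I_{\mathcal D}(p,\lambda\gamma)\le d(p)$. By (4.4), we conclude that

$$
x^5w(s)\le C\,\mathcal E(p). \tag{4.6}
$$

Choose coordinates in which $g$ is standard and $\gamma$ has independent components with means $\mu_k$ and variances $1/\theta_k$. Then

$$
\operatorname{var}_gQ=\sum_k\Big[\tfrac12(\theta_k-1)^2+\theta_k^2\mu_k^2\Big],\qquad
\mathrm{KL}(g\|\gamma)=\tfrac12\sum_k\Big[\theta_k-1-\log\theta_k+\theta_k\mu_k^2\Big].
$$

Moreover, $\mathrm{KL}(g\|\gamma)=\mathbb E_gQ+\log\lambda$.

If $s\le1/3$, all $\theta_k$ exceed $1/2$, and a termwise comparison gives $\mathrm{KL}(g\|\gamma)\le\operatorname{var}_gQ\le s^2$. In that case $\log\lambda\le s+s^2<\log2$. Thus $x\ge2\alpha$ forces $s>1/3$, and then (4.6) gives $x^5\le C\mathcal E(p)$. This proves *ii)*.

If $s>1/3$, we use $\mathrm{KL}(g\|\gamma)\le s+\log(1/\alpha)$. In both cases,

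$$
I(g,\gamma)\le\min\{\mathrm{KL}(g\|\gamma),4L\}\le C\log(2/\alpha)\,w(s).
$$

Together with (4.4) and (4.6), this proves *i)*. ∎

### 4.3 Very small sets

The next proposition controls the last term of (4.2). Its proof is in Appendix A.

**Proposition 4.3 (Small sets).** *There is an absolute constant $0<c_0\le1/64$ such that the following holds. Let $\Lambda\ge n\ge3$, and let $(X_1,\dots,X_n)$ have an $\mathcal O_n$-invariant law with density at most $e^{2\Lambda}$ relative to $\gamma^{\otimes n}$. If $\gamma(B)\le e^{-n}$, then*

$$
\mathbb P(X_1\in B)\le3\exp(-c_0n^2/\Lambda).
$$

## 5 Convergence of the fixed point iteration

By the *entropy* of a configuration of $n$ points we mean the relative entropy of its law with respect to $\gamma^{\otimes n}$. The argument has three parts. We first control the refill. We then bound from below the entropy lost in steps 1–3. Finally, we compare this loss with the entropy that remains.

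We assume $\alpha<1$, since for $\alpha=1$ the configuration is always an untruncated sample and the theorem is immediate. Set

$$
L=r,\qquad\Lambda=3N\log(1/\alpha_0),\qquad\beta=\alpha_0/32,\qquad\zeta=\exp(-c_0r^2/\Lambda).
$$

The constants $C,c$ below do not depend on $C_*$. For $C_*$ large, (3.1) gives $r\ge3$ and $T\ge\kappa\ge1/\alpha_0$, and it makes $\alpha_0N/\kappa$ as large as we wish. In every round $r\le N\le m\le2N\le\Lambda$. Since $r/\Lambda\le1/T\le\alpha_0$,

$$
\max\big\{e^{-\beta r/2},\ e^{-\alpha_0m/16},\ e^{-\Lambda}\big\}\le\zeta. \tag{5.1}
$$

Fix a round. Let $H$ be the entropy at its beginning, and let $H_1,H_2,H_3$ be the entropies after the discard, the exchange and the refill. By data processing, $H\ge H_1\ge H_2$.

**Proposition 5.1 (Refill).** *Every configuration produced by the iteration has density at most $e^\Lambda$ relative to the corresponding power of $\gamma$. Moreover,*

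$$
H_3\le H_2-W+2\,\mathbb P(J\le j_0),\qquad W\equiv\tfrac13\,\mathbb E(j_0-J)_+ .
$$

*Proof.* Let $b_j$ be the binomial probabilities with parameters $m,\alpha$. For $1\le j\le j_0$,

$$
\frac{b_{j-1}}{b_j}=\frac{j(1-\alpha)}{(m-j+1)\alpha}\le\frac12 . \tag{5.2}
$$

After step 3 the configuration is exchangeable. Given $J=j$, the positions of the points in $\mathcal D$ form a uniform random subset. These points are independent observations, independent also of the other $m-j$ points, whose joint law we call $\rho_j$. Write $\pi_j=\mathbb P(J=j)$, and let $\gamma'$ be $\gamma$ conditioned on the complement of $\mathcal D$. Then

$$
H_2=\sum_j\pi_j\log\frac{\pi_j}{b_j}+\sum_j\pi_j\,\mathrm{KL}\big(\rho_j\,\|\,\gamma'^{\otimes(m-j)}\big). \tag{5.3}
$$

The refill preserves this structure. It moves the whole mass $P=\sum_{j\le j_0}\pi_j$ to $j_0$, and replaces $\rho_{j_0}$ by the corresponding mixture of marginals of the $\rho_j$, $j\le j_0$.

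Applied to $\gamma^{\otimes m}$, the refill thus gives a relative density at most $\sum_{j\le j_0}b_j/b_{j_0}\le2$. Steps 1–3 do not increase a density bound. All densities are therefore at most $2^T\alpha_0^{-2N}\le e^\Lambda$.

By convexity and data processing, the refill does not increase the second sum in (5.3). If $P>0$, (5.2) and Jensen's inequality give

$$
H_2-H_3\ge\sum_{j\le j_0}\pi_j\log\frac{\pi_j/P}{2^{\,j-j_0}}
\ge\frac{\log2}2\,\mathbb E(j_0-J)_+-P\log\sum_{k\ge0}2^{-k/2}\ge W-2P .
$$

If $P=0$, the refill does nothing. ∎

Let $X_1,\dots,X_{m+r}$ be the points just after the rotation. Let $f_i$ be the density of the first $i$ of them relative to $\gamma^{\otimes i}$, with $f_0=1$. Let $p_i$ be the conditional density of $X_i$ given $X_{<i}=(X_1,\dots,X_{i-1})$. Conditionally on $X_{<i}$, any $n$ of the remaining points still have an $\mathcal O_n$-invariant law, with all marginals equal to $p_i$.

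**Proposition 5.2 (Entropy loss).** *We have $\sum_{i=1}^m\mathbb E\,\mathcal E(p_i)\le12\,(H-H_2)$.*

*Proof.* Put $e_i=\mathbb E\,\mathrm{KL}(p_i\|\gamma)$. By exchangeability and convexity, $e_i$ is nondecreasing in $i$. The chain rule gives

$$
H_1=\sum_{i\le m}e_i,\qquad H-H_1\ge\sum_{i>m}e_i\ge\frac r2\,(e_{m+1}+e_{m+2}).
$$

Let $q_i$ be the conditional density of $(X_i,X_{i+1},X_{i+2})$ given $X_{<i}$. It is invariant under $G$, so $\eta(p_i)\le2h(q_i,p_i^{\otimes3})$. Hence

$$
\mathbb E\,\eta(p_i)^2\le4\,\mathbb E\,\mathrm{KL}(q_i\|p_i^{\otimes3})=4\,(e_{i+1}+e_{i+2}-2e_i).
$$

The sum telescopes, and we obtain

$$
r\sum_{i\le m}\mathbb E\,\eta(p_i)^2\le4r\,(2e_{m+1}+e_{m+2})\le12\,(H-H_1). \tag{5.4}
$$

Let $Y_1,\dots,Y_m$ be the points after the exchange. Given $X_{<i}$ and $Y_{<i}$, the law of $Y_i$ has entropy $\mathrm{KL}(p_i\|\gamma)-d(p_i)$. By convexity, conditioning on $Y_{<i}$ alone can only lower the expected entropy. The chain rule therefore gives $H_2\le H_1-\sum_{i\le m}\mathbb E\,d(p_i)$. Combining this with (5.4) proves the claim. ∎

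**Proposition 5.3 (Contraction).** *We have $H_3\le(1-c/\kappa)H+C\Lambda^2\zeta$.*

*Proof.* Let $\tau$ be the first index $i\le m$ for which

$$
f_{i-1}<e^{-\Lambda}\qquad\text{or}\qquad p_i(\mathcal D)<\beta,
$$

with $\tau=\infty$ if there is none. The event $\{\tau=i\}$ depends only on $X_{<i}$. We split $H_1=\sum_{i\le m}\mathbb E\,\mathrm{KL}(p_i\|\gamma)$ at $\tau$.

*Indices before $\tau$.* If $i<\tau$, the conditional law of $(X_i,\dots,X_{i+r-1})$ has relative density at most $e^{2\Lambda}$. The set $B=\{p_i>e^r\gamma\}$ has $\gamma(B)\le e^{-r}$, so Proposition 4.3 gives $p_i(B)\le3\zeta$. Also $\log(p_i/\gamma)\le2\Lambda$. By (4.2) and Proposition 4.2 *i)*,

$$
\mathrm{KL}(p_i\|\gamma)\le C\kappa\,\mathcal E(p_i)+6\Lambda\zeta .
$$

By Proposition 5.2, these indices contribute at most $C\kappa(H-H_2)+6\Lambda^2\zeta$.

*Indices from $\tau$ on.* Observe that

$$
\mathbb E\big[1/f_{\tau-1};\ \tau\le m\big]\le\sum_{i\le m}\gamma^{\otimes m}(\tau=i)\le1. \tag{5.5}
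$$

Since $\log(f_m/f_{\tau-1})\le2\Lambda+e^{-\Lambda}/f_{\tau-1}$, these indices contribute

$$
\mathbb E\big[\log(f_m/f_{\tau-1});\ \tau\le m\big]\le2\Lambda\,\mathbb P(\tau\le m)+\zeta .
$$

*The probability of stopping.* By (5.5), the event $\{\tau\le m,\ f_{\tau-1}<e^{-\Lambda}\}$ has probability at most $e^{-\Lambda}$. Let $J'$ be the number of discarded points that lie in $\mathcal D$. Then $\mathbb E[J'\mid X_{<i}]=r\,p_i(\mathcal D)$. Whenever $p_i(\mathcal D)<\beta$, Markov's inequality gives $J'<2\beta r$ with conditional probability at least $1/2$. Therefore

$$
\mathbb P(\tau\le m)\le\zeta+2\,\mathbb P(J'<2\beta r).
$$

Given $J+J'$, the variable $J'$ is hypergeometric. If $J\ge8\beta m$, then $J+J'\ge4\beta(m+r)$, and for such totals the conditional mean of $J'$ is at least $4\beta r$. By (F4) and (5.1),

$$
\mathbb P(J'<2\beta r)\le\mathbb P(J<\alpha_0m/4)+\zeta\le\frac{CW}{\alpha_0m}+\zeta .
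$$

*Conclusion.* We have $\Lambda/(\alpha_0m)\le3\kappa$. Collecting the bounds above,

$$
H_2-W\le H_1\le C\kappa\,\big[H-(H_2-W)\big]+C\Lambda^2\zeta .
$$

Rearranging gives

$$
H_2-W\le(1-c/\kappa)H+C\Lambda^2\zeta. \tag{5.6}
$$

It remains to bound the last term of Proposition 5.1. Under $\gamma^{\otimes m}$, (F4) bounds the probability of $\{J\le j_0\}$ by $e^{-2u}$, where $u=\alpha_0m/16$. The variational inequality for relative entropy gives

$$
u\,\mathbb P(J\le j_0)\le H_1+\log(1+e^{u}e^{-2u})\le H+\zeta .
$$

For $C_*$ large, $2/u$ is less than half the rate $c/\kappa$ in (5.6). Proposition 5.1 now yields the claim. ∎

*Proof of Theorem 3.1 i).* The initial entropy is at most $\Lambda$. Iterating Proposition 5.3,

$$
\mathrm{KL}(\nu\|\gamma^{\otimes N})\le\Lambda e^{-cT/\kappa}+C\kappa\Lambda^2\zeta .
$$

Here $\kappa\le N$, $\Lambda\le3N^2$ and $r^2/\Lambda\ge N/(12T^2\log(1/\alpha_0))$. By (3.1), the right side is at most $CN^5(\varepsilon/N)^{cC_*}$. This is at most $\varepsilon^2$ when $C_*$ is large enough. Pinsker's inequality gives the bound in total variation. ∎

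## 6 Cost of the reconstruction process

### 6.1 Number of observations

*Proof of Theorem 3.1 ii).* The cloud never has more than $2N$ points, which gives the deterministic bounds. A round reads $\max\{J,j_0\}\le J+\alpha N$ observations. By Propositions 4.2 *ii)* and 5.2,

$$
\mathbb EJ=\sum_{i\le m}\mathbb E\,p_i(\mathcal D)\le4\alpha N+C\alpha^{-4}(H-H_2).
$$

Proposition 5.1 gives $H_3\le H_2+2$, so the sum of $H-H_2$ over all rounds is at most $\Lambda+2T\le2\Lambda$. The expected total is therefore at most

$$
2N+5\alpha NT+C\alpha^{-4}N\log(1/\alpha_0).
$$

This is at most $C\alpha NT$, because $T\ge\kappa$. ∎

Take $N\ge N_0$ and the smallest admissible $T$. If $\alpha\le4\alpha_0$, the expected number of observations is then at most

$$
C\,\alpha_0^{-4}\log(1/\alpha_0)\;N\log(N/\varepsilon). \tag{6.1}
$$

**Remark 6.1.** For large $N$ one can run independent blocks of the size (3.2), with $\varepsilon$ replaced by $\varepsilon/\sqrt N$, since relative entropies add. Apart from membership tests, the number of real arithmetic operations and random draws is then $Nv$ times a polynomial in $1/\alpha_0$ and $\log(N/\varepsilon)$.

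### 6.2 A lower bound

Up to logarithms, (6.1) cannot be improved, even for a one-dimensional ball.

**Proposition 6.1 (Optimality).** *Let $0<\alpha_0\le1/2$ and $N\ge36$. There are an interval $\mathcal D$ and two normal laws, both giving it probability in $[\alpha_0,2\alpha_0]$, with the following property. Any procedure that reconstructs $N$ points with total variation error at most $1/4$ under both laws reads, under one of them, at least $c\,\alpha_0^{-4}N$ observations on average.*

*Proof.* Let $\gamma_0=\mathcal N(0,1)$ and $\gamma_1=\mathcal N(0,1/(1+\delta))$, with $\delta=6/\sqrt N\le1$. Choose $\mathcal D=[-a,a]$ with $\gamma_0(\mathcal D)=\alpha_0$. Then $a\le2\alpha_0$ and $\alpha_0\le\gamma_1(\mathcal D)\le\sqrt2\,\alpha_0$. We have

$$
\Big(\int\sqrt{\gamma_0\gamma_1}\Big)^N=\Big(1-\frac{\delta^2}{(2+\delta)^2}\Big)^{N/4}\le e^{-1}.
$$

So $\gamma_0^{\otimes N}$ and $\gamma_1^{\otimes N}$ are at total variation distance at least $1-e^{-1}$. The two output laws must then be at distance at least $1/8$.

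The log-likelihood ratio of one observation ranges over an interval of length $\delta a^2/2$. By Hoeffding's lemma, the relative entropy between the two truncated laws is at most $\delta^2a^4/32\le18\alpha_0^4/N$. Let $\bar n$ be the expected number of observations under $\gamma_0$, which we may assume finite. Wald's identity, data processing and Pinsker's inequality give $18\,\bar n\,\alpha_0^4/N\ge1/32$. ∎

## 7 On the well-posedness of the reconstruction in sample space

In this section the assumptions of sect. 3 remain in force, $N\ge N_0$, and $T$ is the smallest admissible value. Thus $O(\kappa N\log(N/\varepsilon))$ observations are read. The first consequence is immediate from the total variation bound.

**Corollary 7.1 (Transfer of procedures).** *Consider any estimator, test or confidence region based on $N$ independent draws from $\gamma$, and any loss with values in $[0,1]$. Applying it to the reconstructed sample changes its risk by at most $\varepsilon$.*

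The iteration does not need to know any structure that the procedure exploits, such as sparsity or low rank. We now return to the examples of sect. 2.

**Corollary 7.2 (Probability of the region).** *Let $\hat\alpha$ be the fraction of reconstructed points that lie in $\mathcal D$. If $0<\delta\le1$ and $N\ge3\alpha_0^{-1}\delta^{-2}\log(2/\varepsilon)$, then in every dimension*

$$
\mathbb P\big(|\hat\alpha-\alpha|>\delta\alpha\big)\le2\varepsilon .
$$

*Proof.* For an untruncated sample, Chernoff's inequality bounds this probability by $2e^{-N\alpha\delta^2/3}\le\varepsilon$. Apply Corollary 7.1. ∎

In particular, a pilot run with $\delta=1/2$ gives the new lower bound $\max\{\alpha_0,\hat\alpha/2\}$. With probability at least $1-2\varepsilon$ it lies in $[\alpha/4,\alpha]$, as (6.1) requires.

**Corollary 7.3 (Covariance matrix).** *Let $\hat\Sigma$ be the sample covariance of the reconstructed points, and let $0<\delta\le1$. Norms are operator norms.*

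*i) The law of $(N-1)\hat\Sigma$ is within total variation distance $\varepsilon$ of the Wishart law $\mathcal W_v(N-1,\Sigma)$. If $N>v$, then $\hat\Sigma$ is almost surely positive definite.*

*ii) If $N\ge C\delta^{-2}\big(\operatorname{tr}\Sigma/\|\Sigma\|+\log(1/\varepsilon)\big)$, then $\|\hat\Sigma-\Sigma\|\le\delta\|\Sigma\|$ with probability at least $1-2\varepsilon$.*

*iii) If $N\ge C\delta^{-2}\big(v+\log(1/\varepsilon)\big)$, then $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$ with probability at least $1-2\varepsilon$.*

*Proof.* Part *i)* follows from Theorem 3.1, which also shows that the output law is absolutely continuous with respect to $\gamma^{\otimes N}$. For a Wishart matrix, the bound in *ii)* holds with probability at least $1-\varepsilon$ by the inequality of Koltchinskii and Lounici [21]. Applying that inequality after whitening gives the bound in *iii)*. Part *i)* transfers both. ∎

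No moment equation has to be solved. The failure discussed in [2], where the sample moments leave the domain of the inverse map, therefore does not arise.

## 8 Conclusions

We have shown that truncation to a known Borel region can be removed from a multinormal sample, up to a prescribed total variation error, with a number of observations that does not depend on the dimension. The reason is that conditioning on some points of a rotated cloud leaves the next few nearly independent, and therefore nearly normal. A nearly normal law that is almost unaffected by the exchange, and gives the region enough mass, must be close to the true law.

The method needs the individual observations, a membership test, exact normality and a lower bound on the probability of the region. Its cost is polynomial in the inverse of that bound, so it is not efficient when the probability is exponentially small. We have not optimized the absolute constants or the threshold $N_0$, and we have not tested the iteration numerically. Whether the factor $\log N$ in (6.1) can be removed remains open.

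## Appendix A. Proof of Proposition 4.3

The idea of sampling a set along a random subspace appears in [22]. The estimate needed here follows from (F2) and (F3).

By an affine change of variables, take $\gamma$ to be standard. The first row of a Haar element of $\mathcal O_n$ has the form

$$
\theta=\frac1n\mathbf 1+\sqrt{1-\frac1n}\;u,
$$

with $u$ uniform on the unit sphere of $\mathbf 1^\perp$. For a configuration $\mathbf x$, put $\sigma(\mathbf x)=\mathbb P_\theta(\sum_i\theta_ix_i\in B)$. By invariance, $\mathbb P(X_1\in B)=\mathbb E\,\sigma(X_1,\dots,X_n)$.

By (F3), there is an absolute constant $b\ge1$ such that, for $k\le n$, the Gram matrix of $k$ independent copies of $\theta$ has norm at most $b$ with probability at least $1-\frac12e^{-n}$. Call this event $\mathcal G$. Set

$$
k=\lceil4b\Lambda/n\rceil\le5b\Lambda/n,\qquad t=e^{-n/k},\qquad c_0=\min\{1/(5b),1/64\}.
$$

If $k>n$, then $c_0n^2/\Lambda<1$ and the claimed bound exceeds 1. So assume $k\le n$.

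Whenever $\sigma(\mathbf x)\ge t$, the probability that $\mathcal G$ occurs and all $k$ linear combinations lie in $B$ is at least $t^k-\frac12e^{-n}=\frac12e^{-n}$. Now integrate over $\mathbf x\sim\gamma^{\otimes n}$. For each fixed choice of rows in $\mathcal G$, the $k$ combinations satisfy the hypotheses of (F2). Hence

$$
\tfrac12e^{-n}\,\gamma^{\otimes n}(\sigma\ge t)\le\gamma(B)^{k/b}\le e^{-4\Lambda}.
$$

The density bound gives $\mathbb P(\sigma\ge t)\le2e^{2\Lambda+n-4\Lambda}\le2e^{-\Lambda}$. Therefore

$$
\mathbb P(X_1\in B)\le t+2e^{-\Lambda}\le3\exp(-c_0n^2/\Lambda).\qquad∎
$$
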